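# On the arrival of optimal nodal controls for gas networks at the reference control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal nodal control problem for gas networks posed by Gugat and Sokolowski. The flow is a classical solution of the isothermal Euler equations near a subsonic stationary state, and a state constraint is imposed up to the time $T-T_0$. The cost contains a $W^{2,\infty}$-regularization term that is summed over subintervals of length $h$. For a large weight of this term, an optimal control was known to equal the reference control near the final time $T$, provided that it satisfies a structural hypothesis. We remove this hypothesis when $T_0\ge 4+10h$. If the weight exceeds an explicit bound, which depends on $T_0$ and $h$ but not on $T$, then every optimal control equals the reference control on $[T-T_0+2+6h,\,T]$. The network is arbitrary, and the control constraints may be active. Neither of the constants $4$ and $2$ can be lowered.

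*2020 Mathematics Subject Classification.* 49J20, 49J52, 35R02, 35Q93.

*Key words and phrases.* Gas network, optimal nodal control, finite-time turnpike, non-smooth regularization, quasilinear hyperbolic system.

## 1. Introduction

This paper is about the structure of optimal controls for gas pipeline networks. The controls act at the compressor stations and at the boundary nodes, and they are measured as deviations from a constant reference control. We ask whether an optimal control becomes exactly zero after a finite time, and when this happens.

The question was raised by Gugat and Sokolowski [6]. They minimize the sum of the compressor cost on $[0,T]$, a penalty for the pressure bounds, and a regularization term $\gamma\|u\|_n$. The norm $\|u\|_n$ adds up the maximum norms of $u$ and $u''$ over $n$ subintervals of length $h=T/n$. A state constraint on $[0,T-T_0]$ keeps the solution classical.

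Their main result [6, Theorem 9.3] states that for $h<T_0$ and large $\gamma$, an optimal control that has their *Property 9.1* vanishes on some interval $[t_*,T]$. This property concerns the final part of one subinterval in $[T-T_0,T]$. On that part, either the control is already zero, or its curvature is not maximal, its derivative constraint is inactive and its amplitude satisfies a growth condition. The hypothesis is thus a condition on the unknown optimal control.

We replace it by a condition on the data. Our results hold on every network, with or without cycles, near a subsonic stationary state.

* If $T_0\ge4+10h$ and $\gamma$ exceeds an explicit bound, then **every** optimal control vanishes on $[T-T_0+2+6h,T]$ (Theorem 6.1). For fixed $T_0$ and $h$ the bound is independent of $T$, whereas the bound in [6] grows linearly with $T$.
* If $T\ge 4+10h$, the initial deviation is small, $\gamma$ is large and the reference control lies strictly within its bounds, then every optimal control vanishes on $[2+6h,T]$ (Corollary 7.1). Here the bounds for the initial deviation and for $\gamma$ depend on $T$.
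* The constants $4$ and $2$ are optimal as $h\to0$ (Theorem 8.1). In particular, for each $T<4$ and small $h$, the statement of [6, Theorem 9.3] becomes false if Property 9.1 is simply deleted.

These are results of turnpike type. Integral turnpike estimates for linear hyperbolic systems are given in [3]. Gugat, Herty, Schuster and Zhou [4] recently proved an exponential turnpike property for the quasilinear model on two pipes joined by a compressor, with a quadratic $H^2$-tracking cost. Gugat, Schuster and Zuazua [5] obtained exact arrival in finite time for linear systems from non-smooth tracking terms and exact controllability. We need neither controllability nor stabilizability of the flow. A related classical phenomenon is the compact support of minimizers of functionals that combine $\|y\|_{L^1}$ with $\|y''\|_{L^2}$, see [2], [8].

From [6] we take the idea of scaling down the final part of the control and comparing the gain in the regularization term with a Lipschitz bound for the rest of the cost. The difficulty lies in the transition between the unchanged part and the scaled part. In [6] a fixed polynomial cut-off is used, and Property 9.1 provides the slack that it needs. We construct a transition that is adapted to the control and needs no slack (Lemma 6.4). An inequality of Landau–Kolmogorov type (Lemma 6.3) shows that it costs less than it saves.

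## 2. The isothermal Euler equations and the node conditions

We use the model of [6], see also [1]. Let $G=(V,E)$ be a finite connected graph. The edge $e$ is a pipe $[0,L^e]$ with diameter $D^e$ and friction parameter $\theta^e>0$. With the sound speed $\bar c>0$, the density $\rho^e$, the pressure $p^e=\bar c^{\,2}\rho^e$ and the flow rate $q^e$ satisfy

$$
\rho^e_t+q^e_x=0,\qquad q^e_t+\Big(p^e+\frac{(q^e)^2}{\rho^e}\Big)_x=-\frac{\theta^e}{2}\,\frac{q^e|q^e|}{\rho^e}. \tag{2.1}
$$

Let $V_b$ be the set of nodes of degree one, and let $V_c$ be a set of nodes of degree two at which compressors are located. Each $v\in V_b\cup V_c$ carries a scalar control $u^v$. The node conditions are as follows.

* At one node $v^*\in V_b$ the pressure equals $p_{desi}+u^{v^*}(t)$.
* At every other node $v\in V_b$ the flow rate equals $q^v_{desi}+u^v(t)$.
* At $v\in V_c$ the inflow and the outflow have a common value $q^v(t)$, and $(p_{out,v}/p_{in,v})^{R_v}=u^v_{ref}+u^v(t)$ with a constant $R_v>0$.
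* At all remaining nodes the pressure is continuous and $\sum_e \pm(D^e)^2q^e=0$. The sum runs over the adjacent pipes, and the signs are given by their orientation.

## 3. The networked system

We write $y=(p^e,q^e)_{e\in E}$ for the state and $\|\cdot\|_\infty$ for the maximum norm over all components. Let $y_{ref}=(p_{ref},q_{ref})$ be a stationary classical solution for $u=0$ that is subsonic, that is, $|q_{ref}|<\bar c\,\rho_{ref}$. For the solution generated by $u$ put

$$
d_u(t)=\max_{e\in E}\max_{x\in[0,L^e]}\big\{|p^e-p^e_{ref}|,\ |q^e-q^e_{ref}|,\ |\partial_tp^e|,\ |\partial_tq^e|\big\}(t,x).
$$

By (2.1), $d_u(t)$ is determined by $y(t)$. Near $y_{ref}$ it is equivalent to the $C^1$-distance between $y(t)$ and $y_{ref}$.

The only information on the flow that we need is the following standard result on semi-global solutions. See [7], [9], and [6, Sections 5 and 8] for the present system. We use $\|u\|_{C^1}=\max\{\|u\|_\infty,\|u'\|_\infty\}$.

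**Proposition 3.1.** *For each $T_0>0$ there are $\varepsilon_0>0$ and $K_0\ge1$ with the following property. Consider a time interval of length at most $T_0$ that starts at $r$. Let a $C^1$-state at time $r$ and a $C^1$-compatible control be given, with $d_u(r)\le\delta$, $\|u\|_{C^1}\le\delta$ and $\delta\le\varepsilon_0$. Then there is a unique classical solution on this interval, and $d_u\le K_0\delta$ there. The solution depends continuously in $C^1$ on the data in $C^1$, and two such solutions satisfy*

$$
\|y-\tilde y\|_\infty\le K_0\big(\|y(r)-\tilde y(r)\|_\infty+\|u-\tilde u\|_\infty\big). \tag{3.1}
$$

Inequality (3.1) is the usual estimate along characteristics for the linear system with bounded coefficients that $y-\tilde y$ solves.

## 4. State and control constraints

Fix $T>T_0>0$, $\varepsilon\in(0,\varepsilon_0]$ and an initial state. The control constraints of [6] are $\|u\|_{C^1}\le\varepsilon$ and $\varepsilon_v^{\min}\le u^v_{ref}+u^v\le\varepsilon_v^{\max}$ for $v\in V_c$, where $u=0$ is assumed to satisfy them. We write them as

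$$
\alpha_v\le u^v(t)\le\beta_v,\qquad|\partial_tu^v(t)|\le\varepsilon\qquad(t\in[0,T],\ v\in V_b\cup V_c), \tag{4.1}
$$

with $-\varepsilon\le\alpha_v\le0\le\beta_v\le\varepsilon$. For $v\in V_b$ we have $\beta_v=-\alpha_v=\varepsilon$. For a compressor, $\alpha_v=0$ or $\beta_v=0$ is allowed. The state constraint is

$$
d_u(t)\le\varepsilon\qquad(t\in[0,T-T_0]). \tag{4.2}
$$

The feasible set $U(T)$ consists of the controls with components in $W^{2,\infty}(0,T)$ that are $C^1$-compatible with the initial state and satisfy (4.1) and (4.2). By Proposition 3.1 they generate classical solutions on $[0,T]$.

## 5. The optimal control problem

Let $n\ge1$ be an integer and $h=T/n$. Define

$$
\|u\|_n=\sum_{v\in V_b\cup V_c}\sum_{j=1}^n\Big(\|(u^v)''\|_{L^\infty((j-1)h,\,jh)}+\|u^v\|_{L^\infty((j-1)h,\,jh)}\Big).
$$

With constants $A_v>0$, $\eta_p>0$ and $p_{\min}<p_{\max}$, let

$$
F(u)=\int_0^T\sum_{v\in V_c}A_v\,q^v\,(u^v+u^v_{ref}-1)\,dt+\eta_p\sum_{e\in E}\Big(\|(p_{\min}-p^e)_+\|_\infty+\|(p^e-p_{\max})_+\|_\infty\Big).
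$$

For $\gamma>0$, problem $\mathbf P_{dyn}(T)$ is to minimize

$$
J(u)=F(u)+\gamma\|u\|_n\qquad\text{over }u\in U(T).
$$

It has a solution whenever $U(T)$ is nonempty [6, Theorem 8.2].

For $\tau\ge T_0$ put $K(\tau)=K_0+K_0^2+\dots+K_0^{\lceil\tau/T_0\rceil}$ and

$$
\Lambda(\tau)=\tau\sum_{v\in V_c}A_v\Big[K(\tau)\big(|u^v_{ref}-1|+\varepsilon\big)+|q^v_{ref}|+K_0\varepsilon\Big]+2\eta_p|E|\,K(\tau).
$$

The function $\Lambda$ does not depend on $T$, $n$, $\gamma$ or the initial state.

**Lemma 5.1.** *Let $s\in[0,T-T_0]$ and $u\in U(T)$.*

*(a) If $\tilde u\in U(T)$ agrees with $u$ on $[0,s]$, then $|F(u)-F(\tilde u)|\le\Lambda(T-s)\,\|u-\tilde u\|_\infty$.*

*(b) Assume that $d_u<\varepsilon$ on $(s,T-T_0]$. Let $z\in W^{2,\infty}$ vanish on $[0,\bar s]$ for some $\bar s>s$, and let $u+\lambda z$ satisfy (4.1) for all small $\lambda>0$. Then $u+\lambda z\in U(T)$ for all small $\lambda>0$.*

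**Proof.** (a) The two states agree on $[0,s]$. Cover $[s,T]$ by $\lceil(T-s)/T_0\rceil$ intervals of length $T_0$, starting at $s,s+T_0,\dots$, with $[T-T_0,T]$ as the last one. Each of them starts at a time at which (4.2) holds. Successive use of Proposition 3.1 gives $\|y-\tilde y\|_\infty\le K(T-s)\|u-\tilde u\|_\infty$. It also bounds both flow rates at $v\in V_c$ by $|q^v_{ref}|+K_0\varepsilon$. Inserting these bounds in $F$ proves (a).

(b) The state is unchanged on $[0,\bar s]$. If $\bar s\le T-T_0$, the maximum of $d_u$ on $[\bar s,T-T_0]$ is less than $\varepsilon$. Continuous dependence, applied on finitely many intervals, shows that for small $\lambda$ the perturbed solution exists there and satisfies (4.2). Proposition 3.1 extends it from $T-T_0$ to $T$. ∎

## 6. The optimal controls reach the reference control

The following theorem is our main result.

**Theorem 6.1.** *In the setting of Sections 2–5, let $u$ be a solution of $\mathbf P_{dyn}(T)$.*

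*(i) If $T_0\ge4+10h$ and $\gamma>\max\{30,h^2\}\,\Lambda(T_0)$, then*

$$
u(t)=0\qquad\text{for all }t\in[T-T_0+2+6h,\ T].
$$

*(ii) More generally, let $s\in[0,T-T_0]$ be such that $d_u<\varepsilon$ on $(s,T-T_0]$. If $T-s\ge4+10h$ and $\gamma>\max\{30,h^2\}\,\Lambda(T-s)$, then $u=0$ on $[s+2+6h,\,T]$.*

**Remark 6.2.** Part (i) is the case $s=T-T_0$ of part (ii), in which the condition on $d_u$ is void. The proof also applies to local minimizers in $W^{2,\infty}$. The numbers $2$ and $4$ refer to the time unit in which $u$ and $u''$ have equal weight in $\|u\|_n$.

The proof rests on two lemmas about scalar functions, in which time is scaled so that the subintervals have length one. Fix a positive integer $N$ and numbers $\kappa>0$, $\ell>0$, $\alpha\le0\le\beta$ with

$$
\max\{-\alpha,\beta\}\le\ell\sqrt\kappa. \tag{6.1}
$$

Put $m=\lceil\sqrt\kappa\,\rceil$, $k=\lceil2\sqrt\kappa\,\rceil+4$ and $I_j=[j-1,j]$. For $f\in W^{2,\infty}(0,N)$ write

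$$
a_j=f(j),\quad b_j=f'(j),\quad c_j=\|f''\|_{L^\infty(I_j)},\quad M_j=\max_{I_j}|f|,\quad H_j=\max_{[j,N]}|f|.
$$

The first lemma bounds from below the cost of the part of $f$ after the time $j$.

**Lemma 6.3.** *Let $j+2m+2\le N$ and $0\le\mu\le\min\{\kappa,\frac12\}$. Then*

$$
\sum_{i>j}(\kappa c_i+M_i)\ \ge\ (\kappa+\mu)|b_j|+(1-2\mu)H_j .
$$

**Proof.** We first show that

$$
\sum_{i>r}(\kappa c_i+M_i)\ge\kappa|b_r|+H_r\qquad\text{if }r+2m+1\le N. \tag{6.2}
$$

Choose $i^*>r$ with $M_{i^*}=H_r$, and choose indices $i_1<\dots<i_{2m}$ in $\{r+1,\dots,N\}\setminus\{i^*\}$. Since $f'$ is continuous, there is $t\in[r,N]$ with

$$
\sum_{l=1}^m\big(f(i_{l+m})-f(i_l)\big)=f'(t)\sum_{l=1}^m(i_{l+m}-i_l).
$$

The last sum is at least $m^2\ge\kappa$. Hence $\kappa|f'(t)|\le\sum_{i>r}M_i-H_r$. Together with $|b_r|\le|f'(t)|+\sum_{i>r}c_i$ this gives (6.2).

The function $\kappa+\mu-2\mu(t-j)$ is nonnegative on $I_{j+1}$ and has integral $\kappa$ there. Multiplying it by $f''$ and integrating by parts, we obtain

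$$
(\kappa+\mu)|b_j|\le\kappa c_{j+1}+\kappa|b_{j+1}|+2\mu\big(|a_j|+|a_{j+1}|\big).
$$

The larger of $M_{j+1}$ and $H_{j+1}$ equals $H_j$, and the smaller is at least $|a_{j+1}|$. Thus (6.2) with $r=j+1$ yields

$$
\begin{aligned}
\sum_{i>j}(\kappa c_i+M_i)&\ge\kappa c_{j+1}+\kappa|b_{j+1}|+H_j+|a_{j+1}|\\
&\ge(\kappa+\mu)|b_j|+H_j-2\mu|a_j|.
\end{aligned}
$$

Since $|a_j|\le H_j$, the lemma follows. ∎

We call $f$ *admissible* if $\alpha\le f\le\beta$ and $|f'|\le\ell$. A *competitor* for an admissible $f$ is a function $w\in W^{2,\infty}(0,N)$ with $w(0)=f(0)$ and $w'(0)=f'(0)$ such that $f+\lambda(w-f)$ is admissible for all small $\lambda>0$.

For the last condition it suffices that, on each of finitely many closed intervals covering $[0,N]$, each bound holds for $w$ or holds strictly for $f$. Note that in $(0,N)$ the function $f$ can equal $\alpha$ or $\beta$ only at *critical points*, that is, at zeros of $f'$.

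Let $Q_i$ and $S_i$ denote the right derivatives at $\lambda=0$ of

$$
\|f''+\lambda(w''-f'')\|_{L^\infty(I_i)}\qquad\text{and}\qquad\max_{I_i}|f+\lambda(w-f)|,
$$

respectively. By convexity they exist, and

$$
Q_i\le\|w''\|_{L^\infty(I_i)}-c_i,\qquad S_i\le\max_{I_i}|w|-M_i. \tag{6.3}
$$

If $M_i>0$, Danskin's formula for the derivative of a maximum gives

$$
S_i=\max\big\{\operatorname{sign}(f(t))\,(w(t)-f(t)):\ t\in I_i,\ |f(t)|=M_i\big\}. \tag{6.4}
$$

The second lemma provides a cheap transition to zero.

**Lemma 6.4.** *Let $N>k$, let $0\le\mu\le1$, and let $f$ be admissible. There are $j\in\{1,\dots,k\}$ and a competitor $w$ with $w=0$ on $[j,N]$ such that*

$$
\sum_{i\le j}(\kappa Q_i+S_i)+\mu\max_{[0,j]}|w-f|\ \le\ (\kappa+\mu)|b_j|+\Big(\frac56+2\mu\Big)|a_j|. \tag{6.5}
$$

**Proof.** For each $j\le k$ we first construct a function $f_j$ that follows $f$ and comes to rest at the time $j$. Let $\zeta_j$ be the last critical point of $f$ in $I_j$, and let $\zeta_j=j-1$ if there is none. Put $f_j=f$ on $[0,\zeta_j]$ and

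$$
f_j'(t)=\operatorname{sign}(b_j)\,\big(|f'(t)|-|b_j|(t-j+1)\big)_+\qquad\text{on }[\zeta_j,j].
$$

Then $f_j'(\zeta_j)=f'(\zeta_j)$ and $f_j'(j)=0$. We continue $f_j$ on $[j,N]$ by the constant $L_j=f_j(j)$, so that $f_j\in W^{2,\infty}(0,N)$.

On $[\zeta_j,j]$ the function $f$ is monotone and $f_j'$ lies between $0$ and $f'$. Hence $f_j(I_j)\subset f(I_j)$ and $f_j$ is admissible. In particular, $f$ takes the value $L_j$ in $I_j$. At every critical point of $f$ in $I_j$ we have $f_j=f$ and $f_j'=0$. Moreover,

$$
|f_j''|\le c_j+|b_j|\ \text{ and }\ |f_j-f|\le\tfrac12|b_j|\ \text{ on }I_j,\qquad|L_j|\le|a_j|+\tfrac12|b_j|. \tag{6.6}
$$

Finally, $f_j-f$ is nondecreasing on $I_j$ if $b_j\le0$, and nonincreasing if $b_j\ge0$.

The assertion is invariant under $(f,\alpha,\beta)\mapsto(-f,-\beta,-\alpha)$. We use this to fix signs in each of the following cases.

**Case 1: For some $j\le k$, either $L_j=0$, or $f$ has a critical point $t\in I_j$ with $f(t)L_j\le0$.**

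If $L_j=0$, take $w=f_j$. Otherwise assume $L_j<0$. Let $t_0$ be the last critical point of $f_j$ in $I_j$ with $f_j(t_0)\ge0$, and let $t_1$ be a minimum point of $f_j$ on $[t_0,j]$. Then $t_1>t_0$ and $f_j'(t_1)=0$. All critical values of $f_j$ in $(t_0,j]$ are negative. Therefore $f_j\le f_j(t_0)$ on $[t_0,j]$, and $f_j<0$ on $[t_1,j]$.

With $\vartheta=|L_j|/(f_j(t_0)-f_j(t_1))\in(0,1]$ define

$$
w=\begin{cases}f_j&\text{on }[0,t_0],\\ (1-\vartheta)f_j+\vartheta f_j(t_0)&\text{on }[t_0,t_1],\\ f_j-L_j&\text{on }[t_1,N].\end{cases}
$$

Then $w\in W^{2,\infty}(0,N)$, $|w'|\le|f_j'|$, $|w''|\le|f_j''|$ and $0\le w-f_j\le|L_j|$. The function $w$ satisfies all bounds, except possibly $w\le\beta$ on $[t_1,j]$. On that interval the critical values of $f$ are negative, so $f<\beta$. Hence $w$ is a competitor. Since $|L_j|\le M_j$, we also have $|w|\le M_j$ on $I_j$.

For either choice of $w$, we have $w=f$ on $[0,j-1]$. By (6.3) and (6.6),

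$$
Q_j\le|b_j|,\qquad S_j\le0,\qquad\max_{[0,j]}|w-f|\le|a_j|+|b_j|. \tag{6.7}
$$

This implies (6.5).

From now on we assume that Case 1 does not occur. This means:

> (∗) For every $j\le k$ we have $L_j\ne0$, and $f(t)L_j>0$ at all critical points $t\in I_j$ of $f$.

**Case 2: For some $2\le j\le k$, the numbers $L_{j-1}$ and $L_j$ have opposite signs.**

Assume $L_{j-1}>0>L_j$, and write $a=a_{j-1}$, $b=b_{j-1}$. By (∗), $b\neq0$. If $b>0$, then $a\ge L_{j-1}>0$. Since $f$ takes the value $L_j<0$ in $I_j$, it would have a positive local maximum there, contrary to (∗). Thus

$$
b<0,\qquad a\le L_{j-1}\le a+\tfrac12|b|. \tag{6.8}
$$

By (∗) we have $f<\beta$ on $I_j$, so we need not check the upper bound there. Also $M_j>0$, and the only points that can enter (6.4) for $i=j$ are:

* critical points with $f=-M_j$;
* the point $j$, which contributes $-M_j$ because $w(j)=0$;
* the point $j-1$, and only if $a=M_j$ (the value $a=-M_j$ is excluded by $b<0$).

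Put $\hat c=c_j+|b_j|$, so that $\hat c\ge|b|$. Write $\tau=t-j+1$ on $I_j$. Define $\bar f=f$ on $[0,j-1]$ and

$$
\bar f'=\min\{\,b+\hat c\tau,\ \hat c(1-\tau),\ \ell\,\}\qquad\text{on }I_j .
$$

Continue $\bar f$ on $[j,N]$ by the constant $\bar L=\bar f(j)$. Then $\bar f\in W^{2,\infty}(0,N)$ and $|\bar f'|\le\ell$, and $|\bar f''|\le\hat c$ on $I_j$.

On $I_j$, the function $f_j'$ has Lipschitz constant $\hat c$, has the end values $b$ and $0$, and is at most $\ell$. Hence $\bar f'\ge f_j'$, and

$$
0\le\bar f-f_j\le\bar L-L_j,\qquad \bar f\ge\max\{\alpha,-M_j\}\qquad\text{on }I_j. \tag{6.9}
$$

*Case 2a: $\bar L\ge0$.* Let $w$ be the convex combination of $f_j$ and $\bar f$ that vanishes on $[j,N]$. Then $0\le w-f_j\le|L_j|$, and $w$ is a competitor. We have $w=f$ on $[0,j-1]$, and $w\ge f$ at the critical points of $f$ in $I_j$. So (6.7) holds again, and (6.5) follows.

*Case 2b: $\bar L<0$.* Put

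$$
\vartheta=\frac{|\bar L|}{L_{j-1}+|\bar L|},\qquad w=(1-\vartheta)\bar f+\vartheta f_{j-1}.
$$

Then $w=f$ on $[0,j-2]$, $w=0$ on $[j,N]$, and $\vartheta L_{j-1}\le|\bar L|\le|L_j|$. On $I_{j-1}$, $w$ is a convex combination of $f$ and $f_{j-1}$. On $I_j$ we have $w=(1-\vartheta)\bar f+\vartheta L_{j-1}\ge\alpha$ and $|w'|\le\ell$. Hence $w$ is a competitor.

By (6.3), $Q_{j-1}\le\vartheta|b|$ and $Q_j\le|b_j|-\vartheta\hat c$. Therefore

$$
Q_{j-1}+Q_j\le|b_j|,\qquad S_{j-1}\le0. \tag{6.10}
$$

On $I_j$ the function $\bar f$ first decreases and then does not decrease, so $-M_j\le\bar f\le\max\{a,\bar L\}\le L_{j-1}$. On $I_{j-1}$ we have $0\le f_{j-1}-f\le L_{j-1}-a$. Thus on both intervals

$$
|w-\bar f|\le\vartheta(L_{j-1}+M_j)\le|\bar L|+\vartheta M_j.
$$

By (6.6) and (6.9), $|\bar f-f|\le|L_j|-|\bar L|+\frac12|b_j|$ on $[0,j]$. Consequently

$$
\max_{[0,j]}|w-f|\le|a_j|+|b_j|+\vartheta M_j. \tag{6.11}
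$$

At a critical point in $I_j$ with $f=-M_j$ we have $w-f\ge\vartheta M_j$. If $a<M_j$, it follows that $S_j\le-\vartheta M_j$. Then (6.5) follows from (6.10), (6.11) and $\mu\le1$.

It remains to treat $a=M_j>0$. Here $\int_{I_j}\bar f'=\bar L-a<0$. If $\bar f'$ reached the value $\ell$, it would increase linearly from $b$ to $\ell\ge|b|$ and then stay nonnegative, so its integral would be nonnegative. Hence, with $\sigma=\frac12(1+|b|/\hat c)$,

$$
\bar f'=b+\hat c\tau\quad(\tau\le\sigma),\qquad \bar f'=\hat c(1-\tau)\quad(\tau\ge\sigma).
$$

Integration gives $\int_{I_j}\bar f'=\hat c\,(\frac12-\sigma^2)$, and so $\sigma^2>\frac12$. This has two consequences.

First, $f'\le b+c_j\tau$ and $f'\le|b_j|+c_j(1-\tau)$ on $I_j$. Hence $\bar f'-f'\ge|b_j|\tau$ for $\tau\le\sigma$, and $\bar f'-f'\ge-|b_j|\tau$ for $\tau\ge\sigma$. This gives $\bar L-a_j\ge|b_j|(\sigma^2-\frac12)\ge0$, and thus

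$$
\vartheta M_j=\vartheta a\le\vartheta L_{j-1}\le|\bar L|\le|a_j|. \tag{6.12}
$$

Second, $|b|/\hat c=2\sigma-1>\sqrt2-1>\frac25$. The minimum of $\bar f$ on $I_j$ is $a-b^2/(2\hat c)$, and by (6.9) it is at least $-a$. Hence $|b|\le10a$, and (6.8) gives $L_{j-1}\le6a$. By (6.4) and (6.12),

$$
S_j\le\vartheta(L_{j-1}-a)\le\tfrac56\,\vartheta L_{j-1}\le\tfrac56|a_j|.
$$

Together with (6.10), (6.11) and (6.12), this proves (6.5).

**Case 3: The numbers $L_1,\dots,L_k$ have the same sign.**

Assume that they are positive. Then $f$ is positive at some point of $I_1$ and at some point of $I_k$. By (∗), it has no nonpositive local minimum between these points. Hence $f>0$ on $[1,k-1]$.

Put $Y=f'+\ell\ge0$ and $Y_*=\min_{[2,k-2]}Y$. Define $g\in W^{2,\infty}(0,N)$ by $g=0$ on $[0,1]$ and

$$
g'(t)=\begin{cases}\min\{Y(t),\,(t-1)\,Y(2)\}&\text{on }[1,2],\\ Y(t)&\text{on }[2,k-2],\\ \min\{Y(t),\,(k-1-t)\,Y(k-2)\}&\text{on }[k-2,k-1],\\ 0&\text{on }[k-1,N].\end{cases}
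$$

Then $0\le g'\le Y$. By (6.1),

$$
g(k-1)\ge f(k-2)-f(2)+\ell(k-4)>-\beta+2\ell\sqrt\kappa>0 .
$$

We take $j=k$, $\vartheta=L_k/g(k-1)$ and $w=f_k-\vartheta g$. Then $w=0$ on $[k,N]$.

On $[0,k-1]$ we have $f+\lambda(w-f)=f-\lambda\vartheta g$. For small $\lambda$, this function lies between $0$ and $f$ on $[1,k-1]$, and its derivative lies between $-\ell$ and $f'$. On $I_k$ we have $w=f_k-L_k\le\beta$ and $|w'|\le\ell$, while $f>\alpha$ by (∗). So $w$ is a competitor. Also

$$
\max_{[0,k]}|w-f|\le L_k+\tfrac12|b_k|\le|a_k|+|b_k|.
$$

Almost everywhere on $I_2$, $g''$ equals $f''$ or $Y(2)$. Hence $Q_2\le\vartheta Y(2)$. In the same way $Q_{k-1}\le\vartheta Y(k-2)$. Further, $Q_1=0$, $Q_i=-\vartheta c_i$ for $3\le i\le k-2$, and $Q_k\le|b_k|$. Since

$$
Y(2)+Y(k-2)-2Y_*\le\int_2^{k-2}|f''|\,dt\le\sum_{i=3}^{k-2}c_i,
$$

we obtain

$$
\sum_{i\le k}Q_i\le|b_k|+2\vartheta Y_*. \tag{6.13}
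$$

We have $S_1=0$, and (6.4) gives $S_i\le-\vartheta g(i-1)$ for $2\le i\le k-1$. Also $S_k\le0$, because every point of $I_k\setminus\{k\}$ with $|f|=M_k$ has $f=M_k\ge w$, and the point $k$ can only contribute $-M_k$. Since $g(i)\ge(i-2)Y_*$ for $2\le i\le k-2$,

$$
\sum_{i\le k}S_i\le-\tfrac12(k-4)(k-3)\,\vartheta Y_*\le-2\kappa\,\vartheta Y_* .
$$

With (6.13) we get $\sum_{i\le k}(\kappa Q_i+S_i)\le\kappa|b_k|$, and (6.5) follows. ∎

**Proof of Theorem 6.1.** It suffices to prove (ii). Let $\bar s\in(s,s+h]$ be a multiple of $h$. Fix $v\in V_b\cup V_c$ and put

$$
N=\frac{T-\bar s}h,\qquad f(t)=u^v(\bar s+ht),\qquad\kappa=h^{-2},\qquad\ell=\varepsilon h,\qquad\mu=\frac{\Lambda(T-s)}\gamma .
$$

With $\alpha=\alpha_v$ and $\beta=\beta_v$, condition (6.1) holds and $f$ is admissible. The contribution of $u^v$ on $[\bar s,T]$ to $\|u\|_n$ is $\sum_{i=1}^N(\kappa c_i+M_i)$. The assumptions give $\mu<\min\{\frac1{30},\kappa\}$ and

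$$
N\ge\frac4h+9>k+2m+2 .
$$

Take $j$ and $w$ from Lemma 6.4. Define $z$ by $z^v(\bar s+ht)=w(t)-f(t)$ for $t\in[0,N]$, with $z^v=0$ on $[0,\bar s]$ and all other components zero. By Lemma 5.1(b), $u+\lambda z\in U(T)$ for small $\lambda>0$. Hence $J(u+\lambda z)-J(u)\ge0$. We apply Lemma 5.1(a), divide by $\gamma\lambda$ and let $\lambda\downarrow0$. This gives

$$
0\le\sum_{i=1}^N(\kappa Q_i+S_i)+\mu\max_{[0,j]}|w-f|+\mu H_j .
$$

For $i>j$ we have $w=0$ on $I_i$, so $\kappa Q_i+S_i=-(\kappa c_i+M_i)$. Lemmas 6.3 and 6.4 and the inequality $|a_j|\le H_j$ now yield

$$
0\le\Big(\frac56+2\mu\Big)H_j+\mu H_j-(1-2\mu)H_j=\Big(5\mu-\frac16\Big)H_j .
$$

Since $\mu<\frac1{30}$, we conclude that $H_j=0$. Thus $u^v=0$ on $[\bar s+kh,T]$. Finally, $\bar s+kh\le s+2+6h$, and $v$ was arbitrary. ∎

## 7. Small initial deviations

For initial states close to $y_{ref}$ the state constraint is inactive. The control is then switched off by a time that does not depend on the horizon.

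**Corollary 7.1.** *Assume that $\alpha_v<0<\beta_v$ for all $v$ and that $T\ge4+10h$. There is $\delta>0$, depending on $T$ and $n$, with the following property. If the initial state has $C^1$-distance at most $\delta$ from $y_{ref}$ and $\gamma>\max\{30,h^2\}\,\Lambda(T)$, then every solution of $\mathbf P_{dyn}(T)$ vanishes on $[2+6h,T]$.*

**Proof.** Let $u$ be a solution, and let $C$ denote constants that are independent of $\delta$ and $\gamma$. Compatibility gives $|u(0)|+|u'(0)|\le C\delta$. For small $\delta$, repeated use of Proposition 3.1 shows that $w(t)=u(0)+tu'(0)$ belongs to $U(T)$.

From $J(u)\le J(w)$, Lemma 5.1(a) and $\|\cdot\|_\infty\le\|\cdot\|_n$ we get

$$
\|u\|_n\le\|w\|_n+\tfrac1{30}\big(\|u\|_n+\|w\|_n\big).
$$

Hence $\|u\|_n\le C\delta$. On each subinterval $\|u'\|_\infty\le\frac2h\|u\|_\infty+h\|u''\|_\infty$, so $\|u\|_{C^1}\le C\delta$. For small $\delta$, Proposition 3.1 now gives $d_u\le C\delta<\varepsilon$ on $[0,T]$. Theorem 6.1(ii) applies with $s=0$. ∎

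## 8. The constants are optimal

**Theorem 8.1.** *Consider any network and any $T>T_0>0$ in the setting of Sections 2–5.*

*(a) Let $T<4$. There are initial states arbitrarily close to $y_{ref}$ such that, for all sufficiently large $n$ and all $\gamma\ge1$, problem $\mathbf P_{dyn}(T)$ has solutions and none of them vanishes on any interval $[t_*,T]$ with $t_*<T$.*

*(b) Let $0<t_*<\min\{2,T\}$. There are initial states arbitrarily close to $y_{ref}$ such that, for all sufficiently large $n$ and all $\gamma\ge1$, problem $\mathbf P_{dyn}(T)$ has solutions and none of them vanishes on $[t_*,T]$.*

**Proof.** Let $\Psi$ be the set of $\psi\in W^{2,\infty}(0,T)$ with $\psi(0)=1$ and $\psi'(0)=0$. Put

$$
\Phi(\psi)=\int_0^T\big(|\psi|+|\psi''|\big)\,dt.
$$

Suppose that $\psi\in\Psi$ vanishes on $[t_*,T]$ with $t_*<T$. Then $\omega=\max|\psi'|\ge1/t_*$. We have $\int_0^T|\psi''|\,dt\ge2\omega$, and $\psi(t)\ge1-\omega t$ on $[0,1/\omega]$. Hence

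$$
\Phi(\psi)\ge2\omega+\frac1{2\omega}\ge\Phi_*, \tag{8.1}
$$

where $\Phi_*=2$ in case (a), and $\Phi_*=\frac2{t_*}+\frac{t_*}2>2$ in case (b).

Next we find $\psi_1\in\Psi\cap C^2([0,T])$ with $\Phi(\psi_1)<\Phi_*$. Let $r\in(0,1)$, and let $\xi\ge0$ be small. Consider the continuous function on $[0,\infty)$ that goes linearly from $1$ at $t=0$ to $\xi$ at $t=2$ and has slope $-\xi/r$ afterwards. Its changes of slope, counted from the initial slope $0$, add up to $1-\xi-\xi/r$. The integral of its modulus over $[0,2+2r]$ is $1+\xi+\xi r$. The sum of these two numbers is

$$
2-\xi\Big(\frac1r-r\Big).
$$

We round the two corners and restrict the function to $[0,T]$. In case (a) we choose $r$ with $T\le2+2r$ and take $\xi>0$. In case (b) we take $\xi=0$, so that the function is zero after $t=2$. In both cases a sufficiently fine rounding gives the required $\psi_1$.

Let $\varphi$ be a smooth function on the pipe at $v^*$ that equals $1$ near $v^*$ and $0$ near the other end. Extend it by zero to the other pipes. Take the initial state $(p_{ref}+\delta\varphi,\ q_{ref})$. Since $q_{ref}$ is constant on each pipe, $\partial_tp=0$ at $t=0$. So compatibility means that $u^{v^*}/\delta\in\Psi$, and that all other components vanish at $t=0$ together with their derivatives.

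Let $w$ have the component $\delta\psi_1$ at $v^*$ and be zero otherwise. By Proposition 3.1, $w\in U(T)$ for all small $\delta>0$, independently of $n$ and $\gamma$. Hence solutions exist. For every solution $u$ and $\gamma\ge1$, Lemma 5.1(a) gives

$$
\delta\,\Phi(u^{v^*}/\delta)\le h\|u\|_n\le h\|w\|_n+2h\varepsilon\Lambda(T).
$$

The right-hand side does not depend on $\gamma$. As $n\to\infty$ it tends to $\delta\,\Phi(\psi_1)<\delta\,\Phi_*$, since $h\|w\|_n$ consists of upper Riemann sums of continuous functions. For large $n$ the function $u^{v^*}/\delta$ therefore violates (8.1). This proves (a) and (b). ∎

**Remark 8.2.** Choosing $T_0<T<4$ in (a) shows that the number $4$ in Theorem 6.1(i) cannot be replaced by a smaller one. Choosing $T_0>4$ and $T-T_0$ small in (b) shows the same for the number $2$. Both statements remain true if the coefficients of $h$ or the lower bound for $\gamma$ are increased.

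## 9. Conclusion

If $T_0\ge4+10h$ and the regularization weight exceeds an explicit bound, every optimal control of $\mathbf P_{dyn}(T)$ equals the reference control from the time $T-T_0+2+6h$ on. No hypothesis on the shape of the optimal control is needed, and the constants $4$ and $2$ are optimal.

We do not claim that the coefficients $10$ and $6$ are optimal, and the range $4\le T_0<4+10h$ is left open in Theorem 6.1(i). Our results concern the controls. Whether the state afterwards converges to $y_{ref}$ is a stability question for the uncontrolled network, which is not treated here.
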